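# Kronecker positivity and limit shapes for skew Howe duality with three large factors of comparable size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We decompose $\bigwedge(\mathbb C^{n_1}\otimes\mathbb C^{n_2}\otimes\mathbb C^{n_3})$, whose multiplicities are Kronecker coefficients, as the three dimensions go to infinity with bounded ratios. A triple of partitions can occur only if it gives the plane sums of an array with entries in $[0,1]$. We prove: 1) for fixed $\varepsilon>0$ and large dimensions, *every* triple of partitions giving the plane sums of a real array with entries in $[\varepsilon,1-\varepsilon]$ does occur; 2) the multiplicities of these triples have a uniform asymptotic expansion to all orders; and 3) the possible limit shapes are exactly the nonincreasing marginals of $[0,1]$-valued functions on the cube. It follows that the least degree of a nonconstant $\mathrm{SL}_m^3$-invariant of $m\times m\times m$ tensors is $(1+o(1))m^{3/2}$. We also obtain, for large $k$ and $\varepsilon k^2\le m\le(1-\varepsilon)k^2$, strict log-concavity in $m$ of the Kronecker coefficient of three $m\times k$ rectangles.

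## 1. Introduction

**Motivation.** Skew Howe duality says that $\bigwedge(\mathbb C^n\otimes\mathbb C^k)$ contains $V_\lambda\otimes V_\mu$ only for $\mu=\lambda'$. Betea, Nazarov and Scrimshaw [BNS] weighted these components by characters, with parameters sampled from two functions, and found the limit shape and edge fluctuations of $\lambda$. See [BNNS] for a sequel and [PS] for the unweighted case.

Here we add a third tensor factor and a third function. The multiplicities become Kronecker coefficients, whose positivity is NP-hard to decide [IMW]. So before asking which shapes are typical, one has to ask which shapes are possible. We answer this for large factors of comparable size. The generic specializations of [BNS] are the main tool, because every triple in the bulk is macroscopically typical for a suitable specialization.

**Combinatorial description.** Let $E=\mathbb C^{n_1}\otimes\mathbb C^{n_2}\otimes\mathbb C^{n_3}$. Under $\mathrm{GL}_{n_1}\times\mathrm{GL}_{n_2}\times\mathrm{GL}_{n_3}$,
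$$
\textstyle\bigwedge E=\bigoplus (V_\lambda\otimes V_\mu\otimes V_\nu)^{\oplus K(\lambda,\mu,\nu)},\qquad K(\lambda,\mu,\nu)=g(\lambda,\mu,\nu')=g(\lambda',\mu',\nu').
$$
The sum runs over partitions of a common size with at most $n_1,n_2,n_3$ parts, and $g$ is the Kronecker coefficient. For positive parameters $X,Y,Z$, taking characters gives the probability measure
$$
\mathbb P(\lambda,\mu,\nu)=K(\lambda,\mu,\nu)\,s_\lambda(X)s_\mu(Y)s_\nu(Z)\prod_{i,j,k}(1+x_iy_jz_k)^{-1}.\tag{1.1}
$$
For $n_3=1$ this is the dual Schur measure of [BNS].

The *margins* of an $n_1\times n_2\times n_3$ array $P$ are its three vectors of plane sums $\sum_{j,k}P_{ijk}$, $\sum_{i,k}P_{ijk}$ and $\sum_{i,j}P_{ijk}$. The standard basis of $\bigwedge E$ is indexed by $0$–$1$ arrays, and their margins are the weights. This gives the classical bound
$$
K(\lambda,\mu,\nu)\le\#\{0\text{–}1\text{ arrays with margins }\lambda,\mu,\nu\};\tag{1.2}
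$$
see [IMW, PP]. In particular $K$ vanishes outside the polytope $\mathcal Z$ of margins of $[0,1]$-valued arrays.

**Main results.** Fix $\varepsilon\in(0,\frac12)$. We assume throughout that
$$
\varepsilon n\le n_1,n_2,n_3\le n.\tag{1.3}
$$
Call a triple of partitions *$\varepsilon$-interior* if it consists of the margins of a real array with entries in $[\varepsilon,1-\varepsilon]$. Equivalently, it lies in $\mathcal Z$ shrunk by the factor $1-2\varepsilon$ about its centre. No condition is placed on the gaps between parts.

**Theorem 1.1 (Positivity).** *There is $n_0(\varepsilon)$ such that, for $n\ge n_0(\varepsilon)$ and under (1.3), every $\varepsilon$-interior triple has $K(\lambda,\mu,\nu)>0$.*

Thus, outside a thin layer at the boundary of $\mathcal Z$, positivity is decided by a linear program. Some layer has to be excluded. For $\nu=(N)$ only $\mu=\lambda'$ occurs, while by the Gale–Ryser theorem a $0$–$1$ array exists whenever $\lambda'$ dominates $\mu$.

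To describe the size of $K$, let $p$ be the array with margins $\lambda,\mu,\nu$ that maximizes the entropy
$$
H(p)=\sum_{i,j,k}h(p_{ijk}),\qquad h(t)=-t\log t-(1-t)\log(1-t).
$$
Let $\Sigma$ be the covariance matrix of the plane sums of independent Bernoulli$(p_{ijk})$ variables, omitting the last sum in the second and third directions. Set
$$
K_0=\frac{e^{H(p)}}{\sqrt{\det(2\pi\Sigma)}}\,W_\lambda W_\mu W_\nu,\qquad
W_\lambda=\prod_{1\le i<i'\le n_1}\frac{\lambda_i-\lambda_{i'}+i'-i}{\sum_{j,k}p_{ijk}(1-p_{i'jk})},\tag{1.4}
$$
with $W_\mu$ and $W_\nu$ defined in the same way in the other two directions.

**Theorem 1.2 (Asymptotic expansion).** *Fix $M\ge0$ and $\delta>0$. As $n\to\infty$, uniformly over dimensions satisfying (1.3) and over $\varepsilon$-interior triples,*
$$
\log K(\lambda,\mu,\nu)=\log K_0+\tau_1+\dots+\tau_M+O(n^{1-M+\delta}).
$$
*The $\tau_j$ are the combinations of Gaussian moments defined in (4.2), and $\tau_j=O(n^{2-j+\delta})$ for fixed $j$. In particular $K=(1+o(1))K_0e^{\tau_1+\tau_2}$.*

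By Wick's theorem, each $\tau_j$ can be computed from $p$ in polynomially many arithmetic operations. The theorem also gives $\log K=H(p)+O(n^2\log n)$, where $H(p)$ has order $n^3$. The right side of (1.2) is at most $e^{H(p)}$, so (1.2) is logarithmically sharp for these triples.

The *profile* of $\lambda$ is the function $s\mapsto\lambda_{\lceil n_1s\rceil}/(n_2n_3)$ on $(0,1]$, and similarly for $\mu$ and $\nu$.

**Theorem 1.3 (Limit shapes).** *Let $n\to\infty$ under (1.3).*

1. *The set of profiles of triples with $K>0$ converges, in the Hausdorff distance for $L^1$, to the set of triples of nonincreasing functions that are the three marginals of a measurable function $[0,1]^3\to[0,1]$.*
2. *Let $f_1,f_2,f_3:[0,1]\to(0,\infty)$ be continuous and nonincreasing, and put $x_i=f_1(i/n_1)$, $y_j=f_2(j/n_2)$, $z_k=f_3(k/n_3)$. Under (1.1) the profiles converge in probability, in $L^1$, to the marginals of $\frac{f_1(s)f_2(t)f_3(u)}{1+f_1(s)f_2(t)f_3(u)}$.*

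**Connections to invariants of tensors.** Let $(k^m)$ be the partition with $m$ parts equal to $k$, and put $g_k(m)=g((k^m),(k^m),(k^m))$. This is the dimension of the space of $\mathrm{SL}_m^3$-invariants of degree $mk$ on $(\mathbb C^m)^{\otimes3}$. Bürgisser and Ikenmeyer [BI] studied the least degree of such an invariant. Amanov and Yeliussizov [AY] conjectured that $g_k(0),\dots,g_k(k^2)$ is unimodal for even $k$.

**Corollary 1.4.** *For $k\ge k_0(\varepsilon)$ and $\varepsilon k^2\le m\le(1-\varepsilon)k^2$,*
$$
g_k(m)^2>g_k(m-1)\,g_k(m+1)>0.
$$
*In particular the sequence is unimodal in this range. As $m\to\infty$, the least degree of a nonconstant $\mathrm{SL}_m^3$-invariant on $(\mathbb C^m)^{\otimes3}$ is $(1+o(1))m^{3/2}$.*

**Earlier work and method.** Moment polytopes describe Kronecker positivity after stretching the partitions by an unspecified factor [CHM, VW]. Asymptotics under stretching, with a fixed number of rows, are studied in [Ma]. Positivity without stretching is known for families built with the semigroup property, for example in [IP, LS]. Pak and Panova [PP] combined (1.2) with Barvinok's estimates to obtain upper bounds. Theorem 1.1 needs no stretching, lets the number of rows grow, and reaches the true boundary of the positivity region up to a factor $1-o(1)$.

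Tilting by the maximum entropy array is the method of Barvinok and Hartigan [BH] for counting tables. We apply it on a product of unitary groups instead of a torus, using principal minors as in Keyl [Ke]. The resulting integral has dimension of order $n^2$, and its phase can fluctuate by order $\sqrt n$, so estimates of the modulus do not show that it is nonzero. We remove the phase by repeated holomorphic changes of variables. These are complex relatives of the transport maps used for real matrix models in [GS, BFG].

## 2. Free fermions and finite-size multiplicities

We fix an $\varepsilon$-interior triple and take $n$ large. Constants $c,C>0$ depend only on $\varepsilon$ and on parameters declared fixed. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

The first lemma is an analogue of a bound for degree sequences in [CDS].

**Lemma 2.1.** *We have $p_{ijk}=x_iy_jz_k/(1+x_iy_jz_k)$ for some $x_i,y_j,z_k\in[c,C]$, and $e^{H(p)}=x^{-\lambda}y^{-\mu}z^{-\nu}\prod(1+x_iy_jz_k)$.*

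*Proof.* Let $P$ have the given margins and entries in $[\varepsilon,1-\varepsilon]$. On arrays $a_{ijk}=\alpha_i+\beta_j+\gamma_k$ consider
$$
\Psi(a)=\sum\big(\log(1+e^{a_{ijk}})-P_{ijk}a_{ijk}\big)\ge\varepsilon\sum|a_{ijk}|.
$$
It has a minimizer $a$, and at the minimizer $e^a/(1+e^a)$ has the margins of $P$. We have $h(t)\le\log(1+e^a)-ta$, with equality only for $t=e^a/(1+e^a)$. Hence this array is $p$, and $H(p)=\Psi(a)$.

Since $\Psi(a)\le\Psi(0)$, the average of $|a_{ijk}|$ is at most $1/\varepsilon$. Normalize $\beta$ and $\gamma$ to have average zero. Then $|\alpha|,|\beta|,|\gamma|$ have averages at most $2/\varepsilon$. So $|\beta_j+\gamma_k|\le8/\varepsilon^2$ outside a fraction $\varepsilon/2$ of the pairs $(j,k)$. The average of $p_{ijk}$ over $(j,k)$ lies in $[\varepsilon,1-\varepsilon]$, which forces $|\alpha_i|\le C$. The same argument bounds $\beta$ and $\gamma$. Take $x=e^\alpha$, $y=e^\beta$, $z=e^\gamma$. ∎

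Regard $p$ as a diagonal operator on $E$. Let $G$ be the group of operators $U=U_1\otimes U_2\otimes U_3$ with unitary factors, with Haar probability measure $dU$. Let $\Pi_l$ project onto the first $l$ coordinates, and set
$$
\Delta_\lambda(U_1)=\prod_{l=1}^{n_1}\det\big(1+\Pi_l(U_1-1)\big)^{\lambda_l-\lambda_{l+1}},
$$
$$
F(U)=\det\big(1+p(U-1)\big)\,\Delta_\lambda(U_1^{-1})\Delta_\mu(U_2^{-1})\Delta_\nu(U_3^{-1}).
$$
The first factor of $F$ is the expectation of $U$ in the free fermion state with occupation numbers $p$. The function $F$ is well defined on $G$ because $|\lambda|=|\mu|=|\nu|$.

**Proposition 2.2.** $\displaystyle K(\lambda,\mu,\nu)=e^{H(p)}\dim V_\lambda\dim V_\mu\dim V_\nu\int_GF\,dU.$

*Proof.* The product of principal minors $\Delta_\lambda$ is the diagonal matrix coefficient of a unit highest weight vector. Schur orthogonality therefore gives, for any partition $\eta$,
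$$
\int s_\eta(XU_1)\,\Delta_\lambda(U_1^{-1})\,dU_1=\delta_{\eta\lambda}\,x^\lambda/\dim V_\lambda.
$$
Apply this in each factor to the character $\det(1+XU_1\otimes YU_2\otimes ZU_3)$ of $\bigwedge E$, and use Lemma 2.1. ∎

For a diagonal matrix $P$ with entries in $[0,1]$, put
$$
q_P(B)=\sum_{u,v}\Big(\frac{P_u+P_v}2-P_uP_v\Big)|B_{uv}|^2.
$$
Put also
$$
q_\lambda(B)=\sum_l(\lambda_l-\lambda_{l+1})\,q_{\Pi_l}(B)=\frac12\sum_{i,i'}|\lambda_i-\lambda_{i'}|\,|B_{ii'}|^2.
$$
Lemma 2.1 gives $c\|B\|_2^2\le q_p(B)\le\|B\|_2^2$.

**Lemma 2.3.** *On all of $G$,*
$$
-2\log|F(U)|\ge q_p(U-1)+q_\lambda(U_1-1)+q_\mu(U_2-1)+q_\nu(U_3-1).
$$

*Proof.* Let $1+B$ be unitary, so that $B+B^*=-\frac12(BB^*+B^*B)$. With $T=1+P^{1/2}BP^{1/2}$,
$$
\log|\det(1+PB)|^2\le\operatorname{Tr}(T^*T-1)=\operatorname{Tr}P(B+B^*)+\operatorname{Tr}PB^*PB=-q_P(B).
$$
Apply this to each determinant in $F$. ∎

**The Lie algebra.** For a matrix $A_i$ acting on the $i$th factor, let $\hat A_i$ be the corresponding operator on $E$. Let $\mathfrak g$ be the real space of sums $A=\hat A_1+\hat A_2+\hat A_3$ with Hermitian $A_i$. Its dimension is $D\le3n^2$. Gradients and Lebesgue measure refer to $\langle A,B\rangle=\operatorname{Tr}AB$, extended bilinearly to $\mathfrak g_{\mathbb C}$.

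Let $\pi_i$ be the normalized partial trace onto the $i$th factor and $\pi_0$ the normalized trace, both viewed as operators on $\operatorname{End}E$. They are averages of unitary conjugations, so they contract all three norms. The orthogonal projection onto $\mathfrak g_{\mathbb C}$ is $\pi=\pi_1+\pi_2+\pi_3-2\pi_0$. Except in Section 3, we normalize $\operatorname{Tr}A_2=\operatorname{Tr}A_3=0$. Then each norm of $\hat A_i$ is at most twice the same norm of $A$.

Define
$$
Q(A)=q_p(A)+q_\lambda(A_1)+q_\mu(A_2)+q_\nu(A_3)=\langle A,\mathcal QA\rangle,\qquad \mathcal N=\int_{\mathfrak g}e^{-Q/2},
$$
with $\mathcal Q$ symmetric. This does not depend on the normalization of the $A_i$. Since $\lambda_1\le n_2n_3$, and likewise for $\mu$ and $\nu$, we have $c\|A\|_2^2\le Q(A)\le C\|A\|_2^2$.

The map $A\mapsto e^{\mathrm iA}$ pulls Haar measure back to $\kappa\,\mathcal J(A)\,dA$. Here $\kappa$ is a constant and
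$$
\mathcal J(A)=\prod_{i=1}^3\det\frac{\sin(\operatorname{ad}A_i/2)}{\operatorname{ad}A_i/2}\in[0,1].
$$

**Lemma 2.4.** *(a) $K_0=e^{H(p)}\dim V_\lambda\dim V_\mu\dim V_\nu\cdot\kappa\mathcal N$.*

*(b) $\|\mathcal Q^{-1}A\|\le L\|A\|$ on $\mathfrak g_{\mathbb C}$, where $L=C\log n$.*

*Proof.* Split $\mathfrak g$ into its diagonal part and the off-diagonal parts of the three factors. This splitting is orthogonal for both $\langle\cdot,\cdot\rangle$ and $Q$, and its projections are bounded in operator norm. For $i<i'$, the entry $(A_1)_{ii'}$ contributes $q_{ii'}|(A_1)_{ii'}|^2$ to $Q/2$, where
$$
q_{ii'}=\frac{\lambda_i+\lambda_{i'}}2-\sum_{j,k}p_{ijk}p_{i'jk}+\frac{\lambda_i-\lambda_{i'}}2=\sum_{j,k}p_{ijk}(1-p_{i'jk}).
$$

(a) For the metric $\operatorname{Tr}A_1^2$, the group $\mathrm U(n_1)$ has volume $(2\pi)^{n_1(n_1+1)/2}/\prod_{l<n_1}l!$. In the same metric each off-diagonal entry integrates to $2\pi/q_{ii'}$. With Weyl's dimension formula, the first factor thus contributes $(2\pi)^{-n_1}W_\lambda$, and similarly for the others.

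The kernel of $\prod\mathrm U(n_i)\to G$ is a two-dimensional torus. Passing to the quotient sets the last diagonal entries of $A_2$ and $A_3$ to zero and multiplies the density by $(2\pi)^2$. On the remaining diagonal entries, $Q$ has matrix $\Sigma$. Integrating them gives (1.4).

(b) On the first off-diagonal part, $\mathcal Q^{-1}$ multiplies the entry $(i,i')$, for $i<i'$, by $n_2n_3/q_{ii'}=\phi(x_i,x_{i'})$. By Lemma 2.1, $\phi$ has bounded derivatives of each fixed order near the square $[c,C]^2$. On that square it is therefore a Fourier series whose coefficients have bounded absolute sum. Each Fourier mode acts by multiplication on both sides by diagonal unitaries, so entrywise multiplication by $\phi(x_i,x_{i'})$ is bounded in operator norm. Triangular truncation has norm $O(\log n)$ [KP]. Treating the two triangles separately proves (b) on the off-diagonal parts.

Now let $A$ be real diagonal, with entries $s_i+t_j+u_k$ where $\sum t_j=\sum u_k=0$. Suppose $\|\mathcal QA\|\le1$. Since $\mathcal Q\ge c$, the averages of $s^2,t^2,u^2$ are bounded. The average of $\mathcal QA$ over the $i$th plane equals the average over $(j,k)$ of
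$$
p_{ijk}(1-p_{ijk})(s_i+t_j+u_k).
$$
Hence $|s_i|\le C$, and in the same way $|t_j|,|u_k|\le C$. ∎

Write $\Omega_r=\{A\in\mathfrak g:\|A\|\le r\}$.

**Lemma 2.5.** *Let $A$ have density proportional to $e^{-V}$ on $\mathfrak g$ or on some $\Omega_r$, where $V$ is even and $\nabla^2V\ge c$. Then*
$$
\mathbb P(\|A\|>t)\le\exp(Cn-cn^2t^2).
$$
*In particular a standard Gaussian $\Gamma$ in $\mathfrak g$ has $\mathbb E\|\Gamma\|^2\le C/n$.*

*Proof.* For a unit vector $v$, the linear functional $v^*A_iv$ has mean zero and Lipschitz constant $C/n$ with respect to $\|A\|_2$. Gaussian concentration for uniformly log-concave measures [Le] bounds its tail by $2e^{-cn^2t^2}$. The norm $\|A_i\|$ is at most twice the maximum of $|v^*A_iv|$ over a $\frac14$-net of the unit sphere, and such a net has at most $9^{2n}$ points. ∎

## 3. Asymptotics away from the critical point

A crude use of Lemma 2.3 loses a factor $e^{Cn^2}$, which is more than one outlying eigenvalue costs. We avoid this loss by using that the lemma is exact to second order at the identity.

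**Proposition 3.1.** *Fix $\gamma\in(0,1]$ and let $\rho=\gamma n^{-1/20}$. Then*
$$
\int_{G\setminus\exp(\mathrm i\Omega_\rho)}|F|\,dU\le\kappa\mathcal N\exp(-cn^{9/5}).
$$

*Proof.* For each $U$ in the domain we choose a logarithm $A\in\mathfrak g$ and bound $|F(U)|$ by a function of $A$. Since $\mathcal J\le1$, the area formula then bounds the integral by $\kappa$ times the integral of that function over $\mathfrak g$.

Let $t=\|U-1\|_2$. In terms of the eigenvalues of the three factors, $t^2=\sum|u_iv_jw_k-1|^2$. For some $(i,k)$, the sum over $j$ is at most $t^2/(n_1n_3)$. So, after moving scalars into $U_1$, we may assume $\|\hat U_2-1\|_2\le t$, and likewise $\|\hat U_3-1\|_2\le t$. Then $\|\hat U_1-1\|_2\le3t$. Write $U_i=e^{\mathrm iA_i}$ with $\|A_i\|\le\pi$, and let $A=\sum\hat A_i$. We obtain
$$
\|A\|_2\le8t,\qquad \|A_i\|_2\le Ct/n.
$$

*The case $t>C_1n$.* Lemma 2.3 gives $|F(U)|\le\exp(-cC_1^2n^2-c\|A\|_2^2)$. The integral of this function is at most $C^D\mathcal Ne^{-cC_1^2n^2}$. For a large constant $C_1$, this is at most $\mathcal Ne^{-n^2}$.

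*The case $t\le C_1n$.* Now $\|A_i\|_2\le C$. Expanding the tensor product gives
$$
U-1=-B+\mathrm i(A-T)+B',
$$
where
$$
B=\sum_i(1-\cos\hat A_i),\qquad T=\sum_i(\hat A_i-\sin\hat A_i),\qquad \|B'\|_2\le C\sqrt n.
$$
The operators $A,B,T$ lie in $\mathfrak g$ and have Hilbert–Schmidt norm $O(n)$. Each form $q$ has symmetric coefficients, so it is additive over Hermitian and anti-Hermitian parts. Lemma 2.3 therefore yields
$$
-2\log|F(U)|\ge Q(B)+Q(A-T)-Cn^{3/2}.
$$
Since $\|A\|>\rho$, some $\|A_i\|$ exceeds $\rho/3$. The three summands of $B$ are positive semidefinite, so $Q(B)\ge cn^2\rho^4\ge cn^{9/5}$.

The matrix $A_i-\sin A_i$ has bounded trace norm. It is therefore within $Cn^{-1/3}$, in $\|\cdot\|_2$, of a Hermitian matrix of bounded norm and rank at most $\lceil n^{2/3}\rceil$. Discretize the eigenvalues and eigenvectors of such matrices. This gives a set $\mathcal T\subset\mathfrak g$, independent of $U$, with
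$$
|\mathcal T|\le\exp(Cn^{5/3}\log n),\qquad \min_{T'\in\mathcal T}\|T-T'\|_2\le Cn^{2/3}.
$$
Replacing $T$ by the nearest $T'$ changes $Q(A-T)$ by $O(n^{5/3})$. Hence
$$
|F(U)|\le e^{-cn^{9/5}}\sum_{T'\in\mathcal T}e^{-Q(A-T')/2}.
$$
Each term of the sum has integral $\mathcal N$, and $5/3<9/5$. ∎

## 4. Asymptotics near the critical point

**The action.** Let $\mathcal B_r=\{A\in\mathfrak g_{\mathbb C}:\|A\|\le r\}$. For $R$ holomorphic near $\mathcal B_r$, put
$$
|R|_r=\sup_{\mathcal B_r}\|\nabla R\|.
$$
From now on $Q$ is extended to $\mathfrak g_{\mathbb C}$ as a holomorphic quadratic form. Set
$$
S_0(A)=-\log F(e^{\mathrm iA}),\qquad S_1(A)=-\log\mathcal J(A),
$$
reading every $\log\det$ as the trace of the logarithmic series. Both functions are holomorphic near $\mathcal B_{1/10}$ and vanish at $0$.

**Lemma 4.1.** *For $r\le1/20$ we have $|S_0-Q/2|_r\le Cr^2$ and $|S_1|_r\le Cr/n$.*

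*Proof.* For $\|P\|\le1$ and $\|A\|\le1/5$, the derivative of $\operatorname{Tr}\log(1+P(e^{\pm\mathrm iA}-1))$ in a direction $B$ is at most $C\|B\|_1$. The terms coming from $\Delta_\lambda$ have total weight $\lambda_1$, and
$$
\lambda_1\|B_1\|_1\le\|\hat B_1\|_1\le2\|B\|_1.
$$
So $|\langle\nabla S_0,B\rangle|\le C\|B\|_1$ on $\mathcal B_{1/10}$, for all $B\in\mathfrak g_{\mathbb C}$. As $\pi$ is bounded in trace norm, duality gives $|S_0|_{1/10}\le C$.

The linear term of $S_0$ vanishes because $p$ has margins $\lambda,\mu,\nu$. The quadratic term of $-\operatorname{Tr}\log(1+P(e^{\pm\mathrm iA}-1))$ is $\frac12\operatorname{Tr}(PA^2-PAPA)$, so that of $S_0$ is $Q/2$. Cauchy's estimate gives the first bound.

For the second, the derivative of $S_1$ in the direction $B$ is at most
$$
C\sum_i\|\operatorname{ad}A_i\|\,\|\operatorname{ad}B_i\|_1\le Crn\sum_i\|B_i\|_1\le C(r/n)\|B\|_1.\qquad∎
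$$

We introduce a parameter $\hbar$ and put
$$
R_0=S_0-Q/2+\hbar S_1.\tag{4.1}
$$
Our integrand is $e^{-(Q/2+R_0)/\hbar}$ at $\hbar=1$. Let $S_{i,l}$ be the part of $S_i$ of degree $l$, and let $A$ be Gaussian with density $e^{-Q/2}/\mathcal N$. The numbers $\tau_j$ are defined by the formal Laplace expansion
$$
\sum_{j\ge1}\tau_j\hbar^j=\log\mathbb E\exp\Big(-\sum_{l\ge3}\hbar^{l/2-1}S_{0,l}(A)-\sum_{l\ge2}\hbar^{l/2}S_{1,l}(A)\Big).\tag{4.2}
$$
For example, $\tau_1=\mathbb E\big[\tfrac12S_{0,3}^2-S_{0,4}-S_{1,2}\big]$.

**One change of variables.** Given $R$, define
$$
\psi(A)=\int_0^1\big(R(tA)-R(0)\big)\frac{dt}t,\qquad \Phi_u=\mathrm{id}-u\mathcal Q^{-1}\nabla\psi\quad(0\le u\le1).
$$
Then $\nabla\psi(A)=\int_0^1\nabla R(tA)\,dt$ and $\langle A,\nabla\psi(A)\rangle=R(A)-R(0)$. Define $R^u$ by
$$
Q/2+R^u=(Q/2+R)\circ\Phi_u-\hbar\log\det D\Phi_u.
$$
Expanding $Q\circ\Phi_u$ gives $R^u=(1-u)R+uR(0)+\mathcal E^u$, where
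$$
\mathcal E^u=\frac{u^2}2\langle\nabla\psi,\mathcal Q^{-1}\nabla\psi\rangle+(R\circ\Phi_u-R)-\hbar\log\det(1-u\mathcal Q^{-1}\nabla^2\psi).\tag{4.3}
$$

**Lemma 4.2.** *Suppose $|R|_r\le\eta\le r/(8L)$. Then $\mathcal E^u$ is holomorphic near $\mathcal B_{r/2}$, and*
$$
|\mathcal E^u|_{r/2}\le CL\eta\Big(\frac\eta r+\frac{|\hbar|}{nr^2}\Big),\qquad
|\mathcal E^u(0)|\le CL\Big(n^3\eta^2+\frac{|\hbar|n^2\eta}r\Big).
$$

*Proof.* Measure linear and bilinear maps on $\mathfrak g_{\mathbb C}$ in the norms induced by $\|\cdot\|$. We have $|\psi|_r\le\eta$. On $\mathcal B_{3r/4}$, Cauchy's estimates give
$$
\|\nabla^2R\|,\ \|\nabla^2\psi\|\le4\eta/r,\qquad \|\nabla^3\psi\|\le64\eta/r^2.
$$
Thus $\Phi_u$ moves points by at most $L\eta\le r/8$, and $\|\mathcal Q^{-1}\nabla^2\psi\|\le\frac12$. This proves holomorphy.

The first two terms of (4.3) have gradients
$$
u^2\,\nabla^2\psi\,\mathcal Q^{-1}\nabla\psi\qquad\text{and}\qquad(1-u\nabla^2\psi\,\mathcal Q^{-1})(\nabla R\circ\Phi_u)-\nabla R.
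$$
Both have norm at most $CL\eta^2/r$.

For the third term, put $T=(1-u\mathcal Q^{-1}\nabla^2\psi)^{-1}\mathcal Q^{-1}$, so that $\|T\|\le2L$. The derivative of this term in the direction $B$ is $\hbar u$ times
$$
\operatorname{Tr}_{\mathfrak g_{\mathbb C}}\nabla^3\psi[B,T\,\cdot\,]=\mathbb E\langle\Gamma,\nabla^3\psi[B,T\Gamma]\rangle=\langle B,\mathbb E\,\nabla^3\psi[\Gamma,T\Gamma]\rangle.
$$
Here $\Gamma$ is a standard Gaussian in $\mathfrak g$, and the last step uses the symmetry of third derivatives. By Lemma 2.5, the gradient has norm at most $C|\hbar|L\eta/(nr^2)$.

For the value at $0$, bound the first two terms using $|\langle A,B\rangle|\le n^3\|A\|\|B\|$. The third is $\hbar$ times a sum of $D$ logarithms, each of size $O(L\eta/r)$. ∎

**Iteration.** Starting from (4.1), put $R_{j+1}=R_j^1$. Fix an integer $J$ and $\theta>0$, and suppose that
$$
r\le n^{-\theta},\qquad|\hbar|\le n^{1-\theta}r^2.
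$$
Lemma 4.1 gives $|R_0|_r\le Cr^2$. By induction with Lemma 4.2, for $0\le j\le J$ and $0\le u\le1$,
$$
|R_j|_{r/2^j}\le Cr^2(Ln^{-\theta})^j,\qquad|R_j^u|_{r/2^{j+1}}\le Cr^2,\qquad|R_j^u(0)|\le CL(n^3r^4+|\hbar|n^2r).\tag{4.4}
$$
The construction is holomorphic in $\hbar$ and does not involve $r$. We may therefore apply (4.4) to the same functions at several radii.

For real $\hbar$ we have $R_0(-A^*)=\overline{R_0(A)}$, because $F(U^{-1})=\overline{F(U)}$. If $R$ has this symmetry, then $\Phi_u$ commutes with $A\mapsto-A^*$, so $R^u$ has it too. Hence each $\operatorname{Re}R_j^u$ is even on $\mathfrak g$, and each $R_j^u(0)$ is real.

**Proof of Theorem 1.1.** Fix $J\ge64$ and take $\hbar=1$. We use (4.4) at $r_1=n^{-1/20}$ with $\theta=1/20$, and at $r_0=n^{-4/9}$ with $\theta=1/9$. Let $\rho=r_1/2^{J+3}$, and write $w_j^u=e^{-Q/2-R_j^u}$.

*Step 1: the mass near the boundary is small.* On $\Omega_{2\rho}$, Cauchy's estimate gives $\|\nabla^2R_j^u\|\le Cr_1$. The Hessian of $\operatorname{Re}R_j^u$ is a real symmetric operator on $\mathfrak g$, and its eigenvalues are bounded by this induced norm. So $Q/2+\operatorname{Re}R_j^u$ is even, with Hessian at least $c$. Lemma 2.5 therefore applies to the measure $|w_j^u|\,dA$ on $\Omega_{2\rho}$.

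Since $r_0\gg n^{-1/2}$, at least half of its mass lies in $\Omega_{r_0/2^{J+1}}$. On that set, (4.4) gives
$$
|R_j^u|\le|R_j^u(0)|+Cn^3r_0^3\le Cn^{5/3}.\tag{4.5}
$$
The total mass is thus at most $2\mathcal Ne^{Cn^{5/3}}$. A second application of Lemma 2.5 yields
$$
\int_{\Omega_{2\rho}\setminus\Omega_\rho}|w_j^u|\le\mathcal N\exp(-cn^{19/10}).\tag{4.6}
$$

*Step 2: moving the contour.* Let $\chi(A)=\min\{1,(2-\|A\|/\rho)_+\}$. By definition, $w_j^u=(w_j^0\circ\Phi_u)\det D\Phi_u$. Liouville's identity, which holds equally for holomorphic maps, gives
$$
\partial_uw_j^u=\operatorname{div}(w_j^u\xi_u),\qquad\xi_u=(D\Phi_u)^{-1}\partial_u\Phi_u.
$$
Here $\|\xi_u\|\le CLr_1^2\le1$, so $\|\xi_u\|_2\le n^{3/2}$. The gradient of $\chi$ has Hilbert–Schmidt norm at most $1/\rho$ and is supported on the shell in (4.6). Integrating by parts, then integrating over $u$ and summing over $j$, we get
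$$
\int\chi\,w_0^0=\int\chi\,w_J^0+O\big(\mathcal Ne^{-cn^{19/10}}\big).
$$

*Step 3: evaluation.* On $\Omega_{2\rho}$, the first bound in (4.4) gives $|R_J-R_J(0)|\le n^{3-J/21}$. With Lemma 2.5,
$$
\int\chi\,w_J^0=\mathcal Ne^{-R_J(0)}\big(1+O(n^{3-J/21})\big).
$$
The exponential map is injective on $\Omega_{2\rho}$. Proposition 3.1 therefore gives
$$
\int_GF\,dU=\kappa\int\chi\,w_0^0+O\big(\kappa\mathcal Ne^{-cn^{9/5}}\big).
$$
By (4.5), $|R_J(0)|\le Cn^{5/3}$, so both additive errors are negligible. Proposition 2.2 and Lemma 2.4(a) now give
$$
K(\lambda,\mu,\nu)=K_0\,e^{-R_J(0)}\big(1+O(n^{3-J/21})\big).\tag{4.7}
$$
The right side is nonzero for large $n$. ∎

**Proof of Theorem 1.2.** Choose $J>21(M+3)$, and choose $\theta<1/20$ with $3\theta(M+2)<\delta$. By (4.4) with $r=n^{-\theta}$, the function $\hbar\mapsto R_J(0)$ is holomorphic and bounded by $n^3$ on the disc $|\hbar|\le n^{1-3\theta}$. At $\hbar=0$, every $R_j^u$ vanishes to third order at the origin, by (4.3). Hence
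$$
-R_J(0)=\sum_{j\ge0}b_j\hbar^{j+1},\qquad|b_j|\le n^{3-(1-3\theta)(j+1)}.
$$
In view of (4.7), it suffices to show that $b_0=0$ and $b_j=\tau_j$ for $1\le j\le M$. We do this by fixing $n$ and letting $\hbar\downarrow0$.

Give the coordinates of $A$ weight $1$, and give $\hbar$ weight $3$. Suppose all monomials of $R-R(0)$ have weight at least $l\ge3$. Then the three terms of (4.3) have weights at least $2l-2$, $2l-2$ and $l+1$. By induction, all monomials of $R_J-R_J(0)$ have weight at least $J+3$.

For $0<\hbar\le1$, each function $Q/2+\operatorname{Re}R_j^u$ is even, uniformly convex on $\Omega_{2\rho}$, and $O(\hbar)$ at the origin. For small $\hbar$ it is thus bounded below by a positive constant on $\Omega_{2\rho}\setminus\Omega_\rho$. Repeat Step 2 with the densities $e^{-(Q/2+R_j^u)/\hbar}$. The errors are exponentially small in $1/\hbar$. Rescaling $A$ by $\sqrt\hbar$ in the last integral, we obtain
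$$
\int\chi\,e^{-(Q/2+R_0)/\hbar}=\mathcal N\hbar^{D/2}e^{-R_J(0)/\hbar}\big(1+O_n(\hbar^{J/3})\big).
$$
By Laplace's method in fixed dimension, the left side has the asymptotic expansion $\mathcal N\hbar^{D/2}\exp\sum_{j\ge1}\tau_j\hbar^j$. Comparing coefficients finishes the proof. ∎

## 5. Limit shapes and rectangles

**Proof of Theorem 1.3.** (1) By (1.2), the profiles of a triple with $K>0$ are the marginals of a step function with values in $\{0,1\}$.

Conversely, take a function $[0,1]^3\to[0,1]$ with nonincreasing marginals, and fix $0<\delta<\varepsilon/2$. Average the function over the cells of the $n_1\times n_2\times n_3$ grid, and apply $t\mapsto2\delta+(1-4\delta)t$. The resulting array has nonincreasing real margins $\bar\lambda,\bar\mu,\bar\nu$ with a common sum $\bar N$. Their profiles are within $O(\delta+1/n)$ of the given marginals in $L^1$.

Let $N=\lfloor\bar N\rfloor$. Round each margin down, then add $1$ to as many initial entries as are needed to reach the sum $N$. This gives partitions $\lambda,\mu,\nu$. They are the margins of the array obtained by adding
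$$
\frac{\lambda_i-\bar\lambda_i}{n_2n_3}+\frac{\mu_j-\bar\mu_j}{n_1n_3}+\frac{\nu_k-\bar\nu_k}{n_1n_2}-\frac{2(N-\bar N)}{n_1n_2n_3}=O(n^{-2})
$$
to the entry $(i,j,k)$. So the triple is $\delta$-interior for large $n$, and it occurs by Theorem 1.1.

(2) We follow the spectrum estimation argument of [KW]. Let $YZ$ be the list of products $y_jz_k$. By the dual Cauchy identity,
$$
\mathbb P(\lambda)=s_\lambda(X)\,s_{\lambda'}(YZ)\prod(1+x_iy_jz_k)^{-1}.
$$
Since $X$ is nonincreasing, $s_\lambda(X)\le x^\lambda\dim V_\lambda$. Also, $s_{\lambda'}(YZ)$ is at most the coefficient of $x^\lambda$ in $\prod(1+x_iy_jz_k)$. Hence $\mathbb P(\lambda)/\dim V_\lambda$ is at most the probability that an array of independent Bernoulli variables with odds $x_iy_jz_k$ has first margin $\lambda$.

Let $\bar\lambda$ be the mean of that margin. Its entries are independent, so Hoeffding's inequality gives
$$
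\mathbb P(\lambda)\le\dim V_\lambda\,\exp\Big(-\frac2{n_2n_3}\sum_i(\lambda_i-\bar\lambda_i)^2\Big).
$$
The sum of $\dim V_\lambda$ over all possible $\lambda$ is $e^{O(n^2\log n)}$. Thus $\sum(\lambda_i-\bar\lambda_i)^2\le Cn^4\log n$ with probability tending to one. On this event the profiles of $\lambda$ and $\bar\lambda$ differ by $O(\sqrt{\log n/n})$ in $L^2$. The profile of $\bar\lambda$ consists of Riemann sums for the stated marginal. The same applies to $\mu$ and $\nu$. ∎

**Proof of Corollary 1.4.** Take $n_1=n_2=n_3=k$ and $\lambda=\mu=\nu=(m^k)$, so that $K=g_k(m)$. The array $p$ is constant, equal to $t=m/k^2$. Put $v=t(1-t)$. Then $Q(A)=v\operatorname{Tr}A^2$ and $\det\Sigma=v^{3k-2}k^{6k-6}$. So (1.4) becomes
$$
K_0=e^{k^3h(t)}\,v^{1-3k^2/2}\,(2\pi)^{1-3k/2}\,k^{3-3k^2}\prod_{l<k}(l!)^3.\tag{5.1}
$$
Apply Theorem 1.2 with $\varepsilon/2$, $M=3$ and $\delta=\frac12$. The error term is $O(k^{-3/2})$. The second difference of $\log K_0$ in $m$ is $-1/(kv)+O(k^{-2})$.

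Here $S_{0,l}$ is $\operatorname{Tr}A^l$ times a polynomial in $t$ of degree $l$. By (4.2), $v^{3j}\tau_j$ is a polynomial in $t$ of degree bounded in terms of $j$. For $j\le3$ it is $O(k^{3/2})$ at all points $m/k^2$ of $[\varepsilon/2,1-\varepsilon/2]$. By interpolation, its coefficients are $O(k^{3/2})$ too. The second difference of $\tau_j$ in $m$ is therefore $O(k^{-5/2})$. Altogether,
$$
\log\frac{g_k(m-1)\,g_k(m+1)}{g_k(m)^2}=-\frac1{kv}+O(k^{-3/2})<0.
$$

The degree of a homogeneous $\mathrm{SL}_m^3$-invariant has the form $mk$. By (1.2), $g_k(m)=0$ if $k^2<m$. On the other hand, $g_k(m)>0$ for $k=\lceil\sqrt{m/(1-\varepsilon)}\,\rceil$ and large $m$. Since $\varepsilon$ is arbitrary, the least degree is $(1+o(1))m^{3/2}$. ∎

**Example 5.1 (Half filling).** Let $k$ be even and $m=k^2/2$. Then $S_0(A)=-\operatorname{Tr}\log\cos(A/2)$, and the traceless parts of the Gaussian $A_i$ are independent traceless GUE matrices. The usual GUE moments and covariances give
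$$
\tau_1=-\mathbb E[S_{0,4}+S_{1,2}]=-3k+O(1/k),
$$
$$
\tau_2=\tfrac12\operatorname{Var}(S_{0,4}+S_{1,2})-\mathbb ES_{0,6}-\mathbb ES_{1,4}\longrightarrow\tfrac{67}8-\tfrac{19}3-\tfrac16=\tfrac{15}8.
$$
By (5.1),
$$
g_k(k^2/2)\sim2^{k^3+3k^2-2}\,(2\pi)^{1-3k/2}\,k^{3-3k^2}\,e^{-3k+15/8}\prod_{l<k}(l!)^3.
$$
For $k=4$, the exact first correction is $\tau_1=-11.078\ldots$, and $K_0e^{\tau_1+15/8}\approx18.6$. The true value is $g_4(8)=18$ [AY].
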